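# Nonparametric stochastic frontier estimation with noise of unknown distribution and unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we identify and estimate a stochastic frontier from one cross section, with no parametric family for either error and no symmetry. The noise is an unknown function of the inputs times an independent standardized variable whose distribution is unknown and unbounded above. Given the inputs, inefficiency has finite variance and lower endpoint zero. These conditions determine the noise scale and the frontier up to one constant each. Both constants are identified if inefficiency has a constant coefficient of variation, as in the deterministic model of Martins-Filho and Yao (2007), and the ratio of mean inefficiency to noise scale takes at least three values. Two values do not suffice in general. Under further boundedness, continuity and near-frontier mass conditions, we find exact minimax rates when the logarithm of the right tail of the noise has order $-v^p$, for known $p>1$. The rate for the frontier is $\ln\ln n/(\ln n)^{1-1/p}$ if $p\ge 3/2$. If $p<3/2$ it is $(\ln\ln n)^2/(\ln n)^{2-1/p}$, the same as under homoscedastic noise.

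*JEL classification:* C14

*Keywords:* Stochastic frontier; Identification; Heteroscedasticity; Minimax rates

## 1. Introduction

A production frontier gives the largest output that can be obtained from given inputs. Observed output differs from it for two reasons: production units are inefficient, and output is subject to noise. The main objective of stochastic frontier analysis since Aigner et al. (1977) has been to separate the two, given a random sample $\{(Y_t,X_t)\}_{t=1}^n$ of outputs and inputs. This is usually done by choosing a parametric family for each component, often with input-dependent scales (Caudill et al., 1995; Hadri, 1999). Deterministic frontier models avoid that choice by assuming that there is no noise.

Martins-Filho and Yao (2007) proposed a deterministic model in which output is the frontier times an efficiency term with constant conditional mean and variance. They recover the shape of the frontier first and then locate it with a single constant. They conclude by asking for an extension to stochastic frontiers that is identified under minimal additional assumptions. They also raise the question of minimax rates.

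Existing cross-sectional results restrict the form or the size of the noise. Goldenshluger and Tsybakov (2004) take its distribution as known, and Hall and Simar (2002) let its variance vanish. Kneip et al. (2015) assume normality with unknown variance. Delaigle and Hall (2016) and Florens et al. (2020) combine symmetric noise with restrictions on the other component, and Simar et al. (2017) combine it with a local parametric family for inefficiency. Other approaches use more data. Ben-Moshe and Genesove (2026) let inefficiency depend on inputs, with zero in its conditional support, and use panels to separate it from noise. Gassiat et al. (2022) allow an unknown noise distribution but need a multivariate signal with independent noise components.

In this paper the noise has an unknown, possibly skewed distribution and an unknown scale function. We obtain three results.

First, suppose the standardized noise is independent of inputs and inefficiency and is unbounded above. Then its scale and the frontier are each identified up to one constant, however inefficiency depends on inputs, provided it has finite conditional variance and lower endpoint zero. The moment restrictions of Martins-Filho and Yao determine both constants once the ratio of mean inefficiency to noise scale takes three values. The number three cannot be lowered.

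Second, under regularity conditions and for noise whose log right tail has order $-v^p$, $p>1$, we give an explicit and uniformly consistent estimator.

Third, we find the exact minimax rates over these classes. They are discontinuous at $p=3/2$. For $p\ge3/2$, which includes normal tails, unknown heteroscedasticity multiplies the error of the best frontier estimator by $\ln n/\ln\ln n$. For $1<p<3/2$ it does not affect the rate.

The normal and symmetric approaches work at each input level separately, so they are not special cases of ours. We replace their restrictions on the form of the noise by restrictions across input levels. The closest ideas are those of Beran and Hall (1992), who separate two unknown distributions using an observed scale, and D'Haultfœuille and Maurel (2013), who identify location and scale functions in a selection model from the upper tail of the outcome. Our identification result needs no condition on how that tail decays beyond a finite variance. The threshold $3/2$ comes from a phenomenon found by Kamynin (1982): a moment generating function of finite order without zeros in a half-plane has order at most three.

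The paper has three more sections. Section 2 describes the model and the estimators. Section 3 gives the assumptions, supporting lemmas and main theorems. Section 4 concludes. Proofs are in the Appendix.

## 2. A nonparametric stochastic frontier model

We observe inputs $X_t\in G\subset\Re^D$ and

$$Y_t=f(X_t)-U_t+\tau(X_t)V_t.\tag{1}$$

Here $f$ is the frontier, $U_t\ge0$ is inefficiency, $V_t$ is standardized noise and $\tau>0$ is its scale. The functions $f$ and $\tau$, the distribution of $V_t$ and the conditional distributions of $U_t$ are all unknown. With $a(x)=\mathrm E(U_t|X_t=x)$, the restriction that locates the frontier is

$$\mathrm{Var}(U_t|X_t=x)=\kappa\,a^2(x)\quad\text{for an unknown constant }\kappa>0.\tag{2}$$

Two familiar models satisfy (2). The first is the model of Martins-Filho and Yao with noise added,

$$Y_t=\rho(X_t)R_t+\tau(X_t)V_t,\qquad \mathrm E(R_t|X_t)=\mu_R,\quad \mathrm{Var}(R_t|X_t)=\sigma_R^2,$$

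where efficiency $R_t\in[0,1]$ has conditional upper endpoint one. In this case $f=\rho$, $U_t=\rho(X_t)(1-R_t)$ and $\kappa=\sigma_R^2/(1-\mu_R)^2$. The second has $Y_t$ equal to log output and $U_t/a(X_t)$ independent of $X_t$. This is the scaling property (Wang and Schmidt, 2002), and it covers the doubly heteroscedastic specification of Hadri (1999). Restriction (2) is weaker, since the higher standardized moments of inefficiency may vary with inputs.

Let $P_x$ be the distribution of $Y_t$ given $X_t=x$. Denote its mean by $m(x)$, its variance by $\sigma^2(x)$ and its moment generating function by $M_x$. For any random variable $Z$ write $M_Z(z)=\mathrm Ee^{zZ}$, and put $\Lambda=\ln M_V$ and $K_x=\ln M_x$. Fix $x_0\in G$ and define

$$\theta(x)=\frac{\tau(x_0)}{\tau(x)},\qquad g(x)=\theta(x)f(x)-f(x_0),\qquad w(x)=g(x)-\theta(x)m(x).$$

Since $f=(g+f(x_0))/\theta$, we regard $(\theta,g)$ as the shape of the frontier and $f(x_0)$ as its location. Estimation rests on two identities. The first is

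$$K_x(\lambda)=\lambda f(x)+\Lambda(\tau(x)\lambda)+\ln \mathrm E(e^{-\lambda U_t}|X_t=x).\tag{3}$$

The last term is $o(\lambda)$ as $\lambda\to\infty$, so $K_x(\theta(x)\lambda)-K_{x_0}(\lambda)$ is nearly linear with slope $g(x)$. The second follows from (2) and $w+f(x_0)=\theta a$:

$$\theta^2(x)\sigma^2(x)=\kappa\,(w(x)+f(x_0))^2+\tau^2(x_0).\tag{4}$$

Thus the location can be read from the vertex of a parabola.

The estimator has three stages. It uses the constants $p>1$ and $B$ of Assumption A4 below. Throughout, $q=p/(p-1)$, $L=\ln n$ and $N=bL^{1/q}$ for a small $b>0$.

In the first stage we divide $G=[0,1]^D$ into cubes of side $h_n=1/\lceil n^{1/(D+2)}\rceil$. Let $\hat P_x$ be the empirical distribution of the $Y_t$ whose inputs lie in the cube containing $x$. Let $\hat m(x)$ and $\hat\sigma^2(x)$ be the mean and variance of these observations after clipping them to $[-L,L]$, and set

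$$\hat K_x(\lambda)=\ln\int \exp\{\lambda\min(y,L^{1/p})\}\,\hat P_x(\mathrm dy).$$

In the second stage we estimate the shape by

$$(\hat\theta(x),\hat g(x))=\operatorname*{argmin}_{B^{-2}\le\vartheta\le B^2,\ \phi\in\Re}\ \max_{0\le\lambda\le N}\left|\hat K_x(\vartheta\lambda)-\hat K_{x_0}(\lambda)-\phi\lambda\right|.$$

In the third stage we put $\hat w=\hat g-\hat\theta\hat m$ and find the quadratic $\hat Q(w)=\hat Q_0+\hat Q_1w+\hat Q_2w^2$ that minimizes $\max_x|\hat\theta^2(x)\hat\sigma^2(x)-\hat Q(\hat w(x))|$. The frontier estimator is

$$\hat f(x)=\frac{\hat g(x)+\hat Q_1/(2\hat Q_2)}{\hat\theta(x)}.$$

Minimizers are selected measurably, and arbitrary values are used if a cube is empty or $\hat Q_2=0$. When $Y_t$ is log output, the first stage averages high powers of output, a device used for deterministic frontiers by Girard and Jacob (2008).

## 3. Identification and asymptotic characterization of the estimators

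### 3.1. Identification

**Assumption A1.** (1) The $(X_t,U_t,V_t)$ are independent and identically distributed, and Eq. (1) holds with $\tau>0$. (2) $V_t$ is independent of $(X_t,U_t)$ and has mean zero and variance one. (3) $\mathrm P(V_t>v)>0$ for all $v$.

**Assumption A2.** For every $x\in G$, the distribution of $U_t$ given $X_t=x$ has finite variance, and the smallest point of its support is zero.

**Assumption A3.** (1) $a>0$ and Eq. (2) holds. (2) The ratio $\xi(x)=a(x)/\tau(x)$ takes at least three values on $G$.

A2 says that the frontier can be approached at every input level. None of these assumptions requires densities, smoothness or nonvanishing characteristic functions, and the inputs may be discrete.

A *structure* $S$ consists of $f$, $\tau$ and the distribution of $(X_t,U_t,V_t)$. Structures $S$ and $\tilde S$ are *equivalent* if they have the same input distribution and $P_x=\tilde P_x$ for all $x\in G$. If equality holds only outside a null set, what follows applies with that set removed from $G$. In equalities in distribution, all summands are independent.

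**Lemma 1.** *Let $V$ be unbounded above, let $W$ and $W'$ be integrable and bounded above, and let $s,s'>0$. If $sV+W\overset{d}{=}s'V+W'$, then $s=s'$ and $W\overset{d}{=}W'$.*

**Theorem 1.** *Let $S$ and $\tilde S$ be equivalent structures that satisfy A1 and A2.*

*(a) There are constants $c_0$ and $c_1>0$ such that $\tilde\tau=c_1\tau$ and $\tilde f=f+c_0\tau$.*

*(b) If $S$ satisfies A3 and $\tilde S$ satisfies A3(1), then $\tilde f=f$, $\tilde\tau=\tau$, $\tilde a=a$ and $\tilde\kappa=\kappa$.*

*(c) If, in addition to the conditions of (b), both structures have the scaling property, then they have the same noise distribution and the same conditional distributions of inefficiency.*

*(d) A3(2) cannot be weakened. Take any $f$, $\tau>0$ and inefficiency distributions that satisfy A2 and A3(1), with $\xi$ taking at most two values. For some noise distribution satisfying A1, the resulting structure is equivalent to one that satisfies A1, A2 and A3(1) and has a different frontier.*

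Part (a) fails without A1(3). Let $V=1-E$ with $E$ standard exponential. For $0<r\le1$ we have $E\overset{d}{=}rE+J$, where $J$ is zero with probability $r$ and standard exponential otherwise. Hence $(f,\tau)$ can be replaced by $(f+(1-r)\tau,r\tau)$ for any function $r(x)$ with values in $(0,1]$.

Theorem 1 also applies to multiple outputs. Let $Y_t=\rho(X_t)Z_t+\tau(X_t)V_t$ be a vector, with $V_t$ centered, square integrable and independent of $(X_t,Z_t)$. Suppose that the conditional mean and covariance of $Z_t$, and the compact convex hull $\mathcal C$ of its conditional support, do not depend on inputs. Suppose also that $\rho/\tau$ takes three values. Applying part (b) to $e'Y_t$ identifies the support function of the output set $\rho(x)\mathcal C$ in every direction $e$ for which $e'Z_t$ is nondegenerate and $e'V_t$ is unbounded above.

### 3.2. Minimax convergence rates

Uniform rates require quantitative versions of A1–A3. Let $d(P,P')$ be the supremum of $|\int\varphi\,\mathrm d(P-P')|$ over 1-Lipschitz functions with $|\varphi|\le1$. Fix $p>1$, $\alpha>0$ and $B\ge2$.

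**Assumption A4.**

1. $X_t$ has a density that is at least $1/B$ on $G=[0,1]^D$, $f$ and $\tau$ are continuous, and $d(P_x,P_{x'})\le B\|x-x'\|$.
2. $|f|\le B$; $\tau$, $a$ and $\kappa$ lie in $[1/B,B]$; $\mathrm E(U_t^4|X_t=x)\le B$; and $\mathrm EV_t^4\le B$.
3. There are three points at which the values of $\xi$ differ pairwise by at least $1/B$.
4. $\mathrm P(U_t\le u|X_t=x)\ge u^\alpha/B$ for $0<u\le1$ and all $x\in G$.
5. $\lambda^q/B\le\Lambda(\lambda)\le B\lambda^q$ for $\lambda\ge1$.

By the Chernoff and Paley–Zygmund inequalities, A4(5) says that $-\ln \mathrm P(V_t>v)$ has exact order $v^p$ for large $v$. Normal noise and finite normal mixtures have $p=2$. The left tail is restricted only by the moment bounds. Let $\mathcal S_p$ be the class of structures that satisfy A1–A4, and let $\mathcal S_p^0$ be the subclass in which $\tau$ is constant. Put $\epsilon_n=n^{-1/(4D+8)}$.

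**Lemma 2.** *(a) $\sup_{\mathcal S_p}\mathrm P(\sup_x d(\hat P_x,P_x)>\epsilon_n)\to0$.*

*(b) If $b$ is small enough, there is $\gamma>0$ such that the following holds for large $n$. For all $S\in\mathcal S_p$, all $x\in G$ and every distribution $P$ with $d(P,P_x)\le3\epsilon_n$,*

$$\left|\int e^{z\min(y,L^{1/p})}P(\mathrm dy)-M_x(z)\right|\le n^{-\gamma}\qquad\text{whenever }\operatorname{Re}z\ge0,\ |z|\le B^2N.$$

We fix such a $b$ from now on.

**Theorem 2.** *For every $p>1$ there is a constant $C$ such that*

$$\sup_{\mathcal S_p}\mathrm P\left(\|\hat f-f\|_\infty>\frac{C\ln\ln n}{(\ln n)^{1-1/p}}\ \text{ or }\ \|\hat\theta-\theta\|_\infty>\frac{C\ln\ln n}{\ln n}\right)\to0.$$

Whether these rates can be improved depends on the zeros of $M_V$ in $\mathbb H=\{z:\operatorname{Re}z>0\}$. The next lemma is a uniform counting version of Kamynin's theorem; see also Vishnyakova (1997). Zeros are always counted with multiplicity.

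**Lemma 3.** *Let $1<p<3/2$. There are constants $c,R_0>0$ and an open disc $\Omega$, centered on the real axis and with closure in $\mathbb H$, with the following property. For every $V$ satisfying A4(5) and every $R\ge R_0$, $M_V$ has at least $cR^q$ zeros in $R\Omega$.*

Under A4(4), inefficiency can account for only $O(\ln R)$ zeros in $R\Omega$. The remaining zeros move with $\tau(x)$ and reveal it. To exploit this we use a minimum distance estimator. The maps $x\mapsto P_x$ generated by $\mathcal S_p$ form a separable set under the metric $\sup_xd$. Fix a sequence of structures whose maps are dense. Let $(\check f,\check\theta)$ belong to the first one within $2\epsilon_n$ of $x\mapsto\hat P_x$, or to the first in the sequence if there is none. For $\mathcal S_p^0$ the sequence is taken from that subclass.

We call $\delta_n$ the *minimax rate* for $f$ over a class if two conditions hold for some $c,C>0$. Some estimator $f_n$ satisfies $\sup_S \mathrm P(\|f_n-f\|_\infty>C\delta_n)\to0$, and

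$$\liminf_{n\to\infty}\ \inf_{f_n}\ \sup_S\ \mathrm P(\|f_n-f\|_\infty\ge c\delta_n)\ge1/2.$$

The definition for $\theta$ is the same.

**Theorem 3.** *Let $B$ exceed a constant that depends only on $p$ and $\alpha$.*

*(a) If $p\ge3/2$, the minimax rates over $\mathcal S_p$ are*

$$\frac{\ln\ln n}{(\ln n)^{1-1/p}}\ \text{ for }f\qquad\text{and}\qquad\frac{\ln\ln n}{\ln n}\ \text{ for }\theta.$$

*They are attained by $\hat f$ and $\hat\theta$.*

*(b) If $1<p<3/2$, the minimax rate for $f$ over $\mathcal S_p$ is*

$$\frac{(\ln\ln n)^2}{(\ln n)^{2-1/p}}.\tag{5}$$

*It is attained by $\check f$. Moreover, $\sup_{\mathcal S_p}\mathrm P(\|\check\theta-\theta\|_\infty>n^{-\gamma})\to0$ for some $\gamma>0$.*

*(c) For every $p>1$, the minimax rate for $f$ over $\mathcal S_p^0$ is (5). The lower bound already holds with $\tau=1$ and one fixed, known noise distribution.*

For $p=2$ the rate is $(\ln\ln n)^2/(\ln n)^{3/2}$ under homoscedasticity and $\ln\ln n/(\ln n)^{1/2}$ without it. Without homoscedasticity, the exponent of $\ln n$ jumps from $4/3$ to $1/3$ as $p$ increases to $3/2$. Part (c) shows that logarithmic rates are unavoidable even with known noise. None of the frontier rates depends on $D$ or $\alpha$.

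The upper bounds hold for every $B\ge2$ and in every submodel, including the two in Section 2. The lower bounds concern the worst case over the stated classes, and a submodel may allow faster rates.

## 4. Conclusion

The two conditional moment restrictions of Martins-Filho and Yao (2007) continue to identify the frontier after noise of unknown distribution and unknown scale is added. The additional requirements are those in A1, A2 and A3(2). Under A4 we obtained exact minimax rates, and unknown heteroscedasticity is costly precisely when $p\ge3/2$.

Several questions remain. Our estimators use the constants that define the class, and the minimum distance estimator is not a practical algorithm. We have not studied finite sample performance. Noise with exponential or polynomial tails and finite variance is covered by Theorem 1, but not by Theorems 2 and 3.

## Appendix

The letters $c$, $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $(p,\alpha,B,D,b)$, and in the lower bounds only on $(p,\alpha)$. Inequalities involving $n$ hold for large $n$, uniformly over the class.

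**Proof of Lemma 1.** By symmetry and rescaling, take $s=1$ and $s'=r\le1$. Let $W_k$ and $W_k'$ be independent copies of $W$ and $W'$. Induction on $j$ gives

$$V+\sum_{k<j}r^kW_k\overset{d}{=}r^jV+\sum_{k<j}r^kW_k'.$$

For the induction step, add $r^jW_j$ to both sides and apply the hypothesis on the right. If $r<1$, both series converge almost surely, so $V+\sum_kr^kW_k\overset{d}{=}\sum_kr^kW_k'$. The right side is bounded above and the left side is not. Hence $r=1$.

The characteristic function of $V$ is nonzero near the origin, so $M_W-M_{W'}$ vanishes on a segment of the imaginary axis. This difference is analytic in $\mathbb H$ and continuous on its closure. By Schwarz reflection it vanishes identically. Similar continuation arguments appear in Evdokimov and White (2012) and Gassiat et al. (2022). □

**Proof of Theorem 1.** (a) Let $U_x$ and $\tilde U_x$ have the two conditional distributions of inefficiency, and put

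$$s(x)=\frac{\tau(x)}{\tilde\tau(x)},\qquad A_x=\frac{f(x)-U_x}{\tilde\tau(x)},\qquad\tilde A_x=\frac{\tilde f(x)-\tilde U_x}{\tilde\tau(x)}.\tag{6}$$

Equivalence means that $s(x)V+A_x\overset{d}{=}\tilde V+\tilde A_x$. For any $x$ and $x'$ it follows that

$$s(x)V+A_x+\tilde A_{x'}\overset{d}{=}\tilde V+\tilde A_x+\tilde A_{x'}\overset{d}{=}s(x')V+A_{x'}+\tilde A_x.$$

By Lemma 1, $s$ is constant and $A_x+\tilde A_{x'}\overset{d}{=}A_{x'}+\tilde A_x$. Equating the upper endpoints of the supports and using A2 shows that $(f-\tilde f)/\tilde\tau$ is constant.

(b) Equality of conditional means gives $\tilde a=a+c_0\tau$. Equality of conditional variances, divided by $\tau^2$, gives

$$\kappa\xi^2+1=\tilde\kappa(\xi+c_0)^2+c_1^2.$$

These quadratics in $\xi$ agree at three points. Therefore $\tilde\kappa=\kappa$, $c_0=0$ and $c_1=1$.

(c) Let $Z$ and $\tilde Z$ be the scaled inefficiencies. By (b), $V-\xi Z\overset{d}{=}\tilde V-\xi\tilde Z$ for two values $\xi_1<\xi_2$. Near zero, $\phi(t)=M_{-Z}(it)/M_{-\tilde Z}(it)$ therefore satisfies $\phi(t)=\phi(t\xi_1/\xi_2)$. Iteration gives $\phi=1$ near zero, and reflection gives $Z\overset{d}{=}\tilde Z$. Reflection also shows that $M_{-Z}(it)$ vanishes on no interval. Hence the characteristic functions of $V$ and $\tilde V$ agree on a dense set, and so everywhere.

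(d) Let $\xi_1$ and $\xi_2$ be the values of $\xi$, possibly equal. For small $c_0>0$,

$$e=\kappa c_0\,\frac{2\xi_1\xi_2+c_0(\xi_1+\xi_2)}{\xi_1+\xi_2+2c_0}$$

lies in $(0,1)$. Cross-multiplication shows that $\tilde\kappa=(\kappa\xi_i^2+e)/(\xi_i+c_0)^2$ is the same for $i=1,2$. Let $E$ be gamma distributed with mean $c_0$ and variance $e$, let $\tilde V$ be an independent standard normal variable, and put $V=\sqrt{1-e}\,\tilde V+c_0-E$. Then

$$f-U+\tau V=(f+c_0\tau)-(U+\tau E)+\sqrt{1-e}\,\tau\tilde V,$$

and $U+\tau E$ satisfies A2 and (2) with constant $\tilde\kappa$. □

**Proof of Lemma 2.** (a) By Chernoff's bound, with probability tending to one every cube contains at least $cn^{2/(D+2)}$ observations. Given cube memberships, the outputs in the cube of $x$ are independent draws from a mixture $\bar P_x$ with $d(\bar P_x,P_x)\le Ch_n$. Now use the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. With probability tending to one, all Kolmogorov distances between $\hat P_x$ and $\bar P_x$ are at most $\delta=C\sqrt L\,n^{-1/(D+2)}$.

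Clipping the argument of a test function to $[-T,T]$ and integrating by parts gives $d(\hat P_x,\bar P_x)\le C(T\delta+1/T)$ for $T\ge1$. Take $T=\delta^{-1/2}$.

(b) Put $b'=B^2b$ and $N'=b'L^{1/q}$. The integrand is bounded by $n^{b'}$ and has Lipschitz constant at most $N'n^{b'}$. Replacing $P$ by $P_x$ therefore changes the integral by at most $C\epsilon_nN'n^{b'}$. Removing the truncation changes it by at most

$$2\int_{y>L^{1/p}}e^{N'y}P_x(\mathrm dy)\le2e^{-b'L}M_x(2N')\le2\exp\{-b'L+2BN'+B(2Bb')^qL\}.$$

Since $q>1$, both terms are at most $n^{-\gamma}$ when $b$ is small. □

**Proof of Theorem 2.** We work on the event $\sup_xd(\hat P_x,P_x)\le\epsilon_n$.

*First stage.* The fourth moment bounds show that $\hat m$ and $\hat\sigma^2$ have errors at most $C(L^2\epsilon_n+L^{-2})\le CL^{-2}$. For $0\le\lambda\le B^2N$, Jensen's inequality gives $M_x(\lambda)\ge e^{-CN}=n^{-o(1)}$. Lemma 2 then yields $|\hat K_x(\lambda)-K_x(\lambda)|\le1$. By A4(4),

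$$c(1+\lambda)^{-\alpha}\le \mathrm E(e^{-\lambda U_t}|X_t=x)\le1\qquad(\lambda\ge0).\tag{7}$$

*Second stage.* By (3) and (7), the criterion at $(\theta(x),g(x))$ is at most $C\ln L$. The same bound must hold at the minimizer. Put $r=\hat\theta(x)/\theta(x)$, $\tau_0=\tau(x_0)$ and $e=\hat\theta(x)f(x)-f(x_0)-\hat g(x)$. Using (3) and (7) again,

$$|\Lambda(r\tau_0\lambda)-\Lambda(\tau_0\lambda)+e\lambda|\le C\ln L\qquad(0\le\lambda\le N).\tag{8}$$

Convexity gives $\Lambda(\lambda)/\lambda\le\Lambda'(\lambda)\le\Lambda(2\lambda)/\lambda$, so $\Lambda'(\lambda)\asymp\lambda^{q-1}$ for $\lambda\ge1$. Consequently

$$I(\lambda):=|\Lambda(r\tau_0\lambda)-\Lambda(\tau_0\lambda)|/\lambda\asymp|r-1|\lambda^{q-1}\qquad(\lambda\ge B^5).$$

Choose a constant $c_*\in(0,1)$ so small that $I(c_*N)\le I(N)/2$. By (8), both $I(N)$ and $I(c_*N)$ are within $C\ln L/N$ of $|e|$. Hence $I(N)$ and $|e|$ are at most $C\ln L/N$. This gives $|\hat\theta-\theta|\le C\ln L/L$ and $|\hat g-g|\le C\ln L/N$.

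*Third stage.* We prove a statement that will be used again. Let $(\theta^*,g^*,m^*,\sigma^{*2})$ be uniformly within $\delta=o(1)$ of $(\theta,g,m,\sigma^2)$, and put $w^*=g^*-\theta^*m^*$. Suppose a quadratic $Q^*$ satisfies

$$\sup_x|\theta^{*2}(x)\sigma^{*2}(x)-Q^*(w^*(x))|\le C\delta.\tag{9}$$

The true quadratic $Q$ in (4) also satisfies (9), so $|Q^*-Q|\le C\delta$ at every $w^*(x)$. Since $w=\tau_0\xi-f(x_0)$, A4(3) supplies three such points that are bounded and separated by a constant. By Lagrange interpolation, the coefficients of $Q^*$ and $Q$ differ by at most $C\delta$. As $Q_2=\kappa\ge1/B$ and $Q_1=2\kappa f(x_0)$,

$$\left\|\frac{g^*+Q_1^*/(2Q_2^*)}{\theta^*}-f\right\|_\infty\le C\delta.\tag{10}$$

The minimizer $\hat Q$ satisfies (9) with $\delta=C\ln L/N$, because $Q$ does. The theorem follows. □

**Proof of Lemma 3.** Here $q>3$. The discs $\Omega^{(j)}=\{|z-j|<j-1/j\}$, $j\ge2$, increase to $\mathbb H$. If the lemma fails, there are $V_j$ and $R_j\ge j$ such that $M_{V_j}$ has fewer than $R_j^q/j$ zeros in $R_j\Omega^{(j)}$.

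The functions $u_j(z)=R_j^{-q}\ln|M_{V_j}(R_jz)|$ are subharmonic and satisfy $u_j(\bar z)=u_j(z)\le u_j(\operatorname{Re}z)$. On the real axis they are convex, and $\lambda^q/B\le u_j(\lambda)\le B\lambda^q$ for $\lambda\ge1/R_j$. Along a subsequence their restrictions to $(0,\infty)$ converge locally uniformly to a function $u_0$.

We use the following compactness theorem (Hörmander, 1990, Theorem 4.1.9). Suppose subharmonic functions on a domain are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\mathrm{loc}}$ to a subharmonic $u$, and along it $\limsup u_j\le u$ everywhere.

The Laplacian of $u_j$ is $2\pi R_j^{-q}$ times the counting measure of the rescaled zeros. It tends to zero on compact sets, so $u$ is harmonic. We have $u(z)\le u_0(\operatorname{Re}z)$ almost everywhere, hence everywhere by continuity. We also have $u_0\le u$ on the real axis. Thus

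$$u(\bar z)=u(z)\le u(\operatorname{Re}z),\qquad\lambda^q/B\le u(\lambda)\le B\lambda^q\quad(\lambda>0).\tag{11}$$

The harmonic functions satisfying (11) form a convex set that is invariant under $u\mapsto e^{-qs}u(e^s\cdot)$. By Harnack's inequality this set is compact for locally uniform convergence. A limit point of $T^{-1}\int_0^Te^{-qs}u(e^sz)\,\mathrm ds$ as $T\to\infty$ therefore satisfies (11) and is homogeneous of degree $q$. Being harmonic and symmetric, it equals $c\operatorname{Re}z^q$ with $c>0$.

Now (11) requires $\cos q\varphi\le\cos^q\varphi$ for $0\le\varphi<\pi/2$. If $3<q\le4$, this fails as $\varphi\to\pi/2$. If $q>4$, it fails at $\varphi=2\pi/q$. □

**Proof of Theorem 3.** The upper bounds in (a) are Theorem 2. Steps 1–3 prove the other upper bounds, and Steps 4 and 5 prove the lower bounds.

*Step 1: an approximate cancellation identity.* On the event $\sup_xd(\hat P_x,P_x)\le\epsilon_n$, the selected structure $\tilde S$ satisfies $\sup_xd(P_x,\tilde P_x)\le3\epsilon_n$. By Lemma 2(b), $|M_x-\tilde M_x|\le2n^{-\gamma}$ on the half disc considered there. In the notation (6),

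$$M_x(z/\tilde\tau(x))-\tilde M_x(z/\tilde\tau(x))=M_V(s(x)z)M_{A_x}(z)-M_{\tilde V}(z)M_{\tilde A_x}(z).$$

Multiply by $M_{\tilde A_{x'}}(z)$, subtract the same expression with $x$ and $x'$ interchanged, and replace $z$ by $z/s(x)$. The multipliers are at most $e^{CN}=n^{o(1)}$. With $r=s(x')/s(x)$ and $N_1=N/B$ we obtain

$$|M_V(z)H_1(z)-M_V(rz)H_2(z)|\le n^{-\gamma}\qquad(\operatorname{Re}z\ge0,\ |z|\le N_1).\tag{12}$$

Here $H_1$ and $H_2$ are the moment generating functions of $(A_x+\tilde A_{x'})/s(x)$ and $(A_{x'}+\tilde A_x)/s(x)$. Let $\omega_1$ and $\omega_2$ be the upper endpoints of these two variables. Then $|\omega_i|\le C$, and by (7), for $\operatorname{Re}z\ge0$ and $\lambda\ge0$,

$$|e^{-\omega_iz}H_i(z)|\le1,\qquad e^{-\omega_i\lambda}H_i(\lambda)\ge c(1+\lambda)^{-2\alpha}.\tag{13}$$

*Step 2: the noise scale when $p<3/2$.* Take the disc $\Omega$ of Lemma 3 and strictly larger concentric discs $\Omega_1\subset\Omega_2\subset\Omega_3$, with increasing radii and closures in $\mathbb H$. Map $\mathbb H$ to the unit disc by $(z-R)/(z+R)$. Jensen's formula and (13) show that $H_2$ has at most $C\ln R$ zeros in $R\Omega_1$ for $R\ge2$. By Lemma 3 we can fix a constant $R$ such that, for every pair $(x,x')$,

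$$M_V\text{ has more zeros in }R\Omega\text{ than }H_2\text{ has in }R\Omega_1.\tag{14}$$

For large $n$, (12) holds throughout $R\Omega_3$.

The function $F=M_VH_1$ is bounded by $C$ on $R\overline\Omega_3$ and is at least $c$ at its center. By Jensen's formula it has at most a constant number $k$ of zeros in $R\Omega_2$. Call their set $\mathcal Z$, and divide $F$ by the corresponding linear factors. The quotient is bounded on $R\Omega_3$ by the maximum principle, has no zeros in $R\Omega_2$, and is bounded away from zero at the center. Harnack's inequality bounds its modulus below on $R\Omega_1$. Hence

$$|F(z)|\ge c\min\{1,\operatorname{dist}(z,\mathcal Z)\}^k\qquad(z\in R\Omega_1).\tag{15}$$

Let $\eta$ be the smaller of $\max\ln s-\min\ln s$ and a constant $\eta_0\le1$, chosen so that $e^{-t}\Omega_1\subset\Omega_2$ for $0\le t\le\eta_0$. Suppose $\eta>0$. Let $\zeta_i$ be the zeros of $M_V$ in $R\Omega_2$. There are at most $k$ of them, and they do not depend on $(x,x')$. Some $t\in[0,\eta]$ is at distance at least $\eta/(4k^2)$ from all the numbers $\ln|\zeta_i/\zeta_j|$. Since $s$ is continuous and $G$ is connected, we can choose $(x,x')$ with $r=e^{-t}$. Then $|r\zeta_i-\zeta_j|\ge c\eta$ for all $i$ and $j$.

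Let $\varrho$ be a small constant multiple of $\eta$. Let $\mathcal O$ be the union of those components of $\{z:\operatorname{dist}(z,\mathcal Z)<\varrho\}$ that contain a zero of $M_V$ lying in $R\Omega$. Each component has diameter at most $2k\varrho$. If the multiple is small enough, then $\overline{\mathcal O}\subset R\Omega_1$ and $M_V(rz)\ne0$ on $\mathcal O$. By (15), $|F|\ge c\eta^k$ on $\partial\mathcal O$.

If $c\eta^k>n^{-\gamma}$, then (12) and Rouché's theorem show that $H_2$ has as many zeros in $\mathcal O$ as $F$. This contradicts (14). Hence $\eta\le Cn^{-\gamma/k}$. With a new $\gamma$, it follows that

$$\sup_{x,x'}|s(x')/s(x)-1|\le n^{-\gamma}.\tag{16}$$

Since $\tilde\theta(x)/\theta(x)=s(x)/s(x_0)$, this proves the claim about $\check\theta$. In $\mathcal S_p^0$, (16) holds trivially for every $p>1$.

*Step 3: the frontier under (16).* For $0\le\lambda\le N_1$ we have $M_V(\lambda)\ge1$, $H_2(\lambda)\le n^{o(1)}$ and $|\Lambda(r\lambda)-\Lambda(\lambda)|\le CL|r-1|$. Dividing (12) by $M_V(\lambda)$ gives $|H_1(\lambda)-H_2(\lambda)|\le n^{-\gamma}$.

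Suppose $\omega_1\ge\omega_2$; the other case is symmetric. The function $\Psi(z)=e^{-\omega_1z}(H_1(z)-H_2(z))$ is bounded by $2$ on $\mathbb H$ and by $n^{-\gamma}$ on $[0,N_1]$. The map $\sqrt{z^2-N_1^2}$ takes $\mathbb H\setminus[0,N_1]$ onto $\mathbb H$. It shows that the harmonic measure of the slit at a real point $\lambda>N_1$ is $(2/\pi)\arcsin(N_1/\lambda)\ge N_1/(2\lambda)$. The two-constants theorem and (13) give

$$c(1+\lambda)^{-2\alpha}-e^{-(\omega_1-\omega_2)\lambda}\le\Psi(\lambda)\le2\exp\{-\gamma LN_1/(2\lambda)\}.$$

Take $\lambda=c_*LN_1/\ln L$. For small $c_*$ the right side is less than half of the first term on the left. Therefore $|\omega_1-\omega_2|\le C\ln L/\lambda\le C\delta_n$, where $\delta_n$ is the rate (5).

With $x'=x_0$ this reads

$$|\tilde\theta(x)(f(x)-\tilde f(x))-(f(x_0)-\tilde f(x_0))|\le C\delta_n.$$

By (16), $\|\tilde g-g\|_\infty\le C\delta_n$. Clipping at $\pm L$ shows that the conditional means and variances of the two structures differ by at most $CL^{-2}$. The quadratic (4) of $\tilde S$ satisfies (9) with zero residual. Hence (10) gives $\|\tilde f-f\|_\infty\le C\delta_n$.

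For each lower bound we construct two structures in the class, with $X_t$ uniform, whose conditional distributions differ by at most $2n^{-2}$ in total variation. The sample distributions then differ by at most $2/n$. Any estimator must therefore err by at least half the distance between the two targets, with probability at least $1/2-1/n$, under one of them.

*Step 4: the lower bounds in (a).* The construction extends the exponential example that follows Theorem 1. It uses a signed Lévy measure, as in the theory of quasi-infinitely divisible distributions (Lindner et al., 2018).

Put $\beta=q-1\in(0,2]$. In this step $N=C_1L^{1/q}$ for a large constant $C_1$. Take $\Phi$ and $\ell$ from Lemma 4 below. By that lemma there is a centered variable $V^\circ$ with cumulant function

$$\Lambda^\circ(z)=\Phi(1+z)-\Phi(1)-\Phi'(1)z.$$

We have $\Phi''(y)=\beta y^{q-2}(1+y/N)^{-q}+\ell y^{-2}$. Hence $s^2:=\mathrm{Var}\,V^\circ\in[\ell,\ell+2]$, and the fourth moment of $V^\circ$ is bounded. Integrating twice gives $\Lambda^\circ(\lambda/s)\le C\lambda^q$ for $\lambda\ge1$, and $\Lambda^\circ(\lambda/s)\ge c\lambda^q$ for $1\le\lambda\le N$.

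Let $V$ equal $V^\circ/s$ with probability $1-n^{-2}$. Otherwise draw it from the unit-variance density proportional to $e^{-c|v|^p}$. By concavity of the logarithm, $\Lambda(\lambda)\ge c\lambda^q$ on $[1,N]$. For $\lambda\ge N$ the second component gives $\Lambda(\lambda)\ge c\lambda^q-2L\ge c\lambda^q/2$ if $C_1$ is large. Both components obey the upper bound. Thus $V$ satisfies A1 and A4(5).

We next decompose $V^\circ$. Let $\chi_j(u)=u^{j-1}e^{-u}/(j-1)!$ and

$$k_0=\sum_{j\ge1}(-1)^{j+1}\binom\beta j\chi_j,\qquad k(y)=e^{-y}\{N^qk_0(Ny)+\ell\}.$$

Expanding $(1-N/(N+1+z))^\beta$ gives $\Phi'(1+z)=N^\beta-\int_0^\infty e^{-zy}k(y)\,\mathrm dy$. Therefore

$$\Lambda^\circ(z)=\omega z+\int_0^\infty(e^{-zy}-1)\frac{k(y)}y\,\mathrm dy,\qquad\omega=N^\beta-\Phi'(1)\asymp N^\beta.\tag{17}$$

We have $k_0'=\sum_{j\ge1}(-1)^j\binom{\beta+1}{j+1}\chi_j$, with coefficients of order at most $j^{-\beta-2}$. So $k_0$ and $(1+u)k_0'(u)$ are absolutely integrable. It follows that $\int|k'|\le CN^q$ and $\int y^j|k'|\le CN^\beta$ for $1\le j\le4$.

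Define $\nu_r(\mathrm dy)=\{k(y)-k(y/r)\}\,\mathrm dy/y$. For $1/2\le r\le r'\le1$, Fubini's theorem gives

$$\int y^j|\nu_r-\nu_{r'}|(\mathrm dy)\le2(r'-r)\int y^j|k'(y)|\,\mathrm dy\le\begin{cases}C(r'-r)N^q,&j=0,\\ C(r'-r)N^\beta,&1\le j\le4.\end{cases}\tag{18}$$

Since $\nu_1=0$, each $\nu_r$ is a finite signed measure. Let $J_r^+$ and $J_r^-$ be compound Poisson variables whose Lévy measures are its positive and negative parts. Comparing cumulant functions by means of (17),

$$V^\circ-J_r^-\overset{d}{=}rV^\circ+(1-r)\omega-J_r^+.\tag{19}$$

It remains to impose (2). Put $a(x)=1+x_1$, where $x_1$ is the first coordinate of $x$, and $\delta=c_1\ln L/N$ for a small $c_1$. Define $\Delta(x)\in[0,1]$ and $r(x)=1-\Delta(x)/\omega$ by

$$\Delta=(1+\delta)\left\{a^2+s^2\left[1-(1-\Delta/\omega)^2\right]\right\}^{1/2}-a.\tag{20}$$

The right side equals $\delta a$ at $\Delta=0$, and its derivative in $\Delta$ lies in $[0,C/\omega]$. So there is a unique solution. It satisfies $\Delta(x)=\delta a(x)(1+o(1))$ uniformly and is Lipschitz with a bounded constant.

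By (18), the first four cumulants of $J^\pm_{r(x)}$ are at most $C\delta$ and are uniformly Lipschitz in $x$. Let $Z_x$ take two values, one of them zero, with mean $a(x)-\mathrm EJ^-_{r(x)}$ and variance $a^2(x)-\mathrm{Var}\,J^-_{r(x)}$. Then $\mathrm P(Z_x=0)\to1/2$ uniformly. With independent summands and noise $V$ in both cases, define

$$S:\quad f=0,\quad\tau=s,\quad U_x=Z_x+J^-_{r(x)};$$

$$\tilde S:\quad\tilde f=\Delta,\quad\tilde\tau=sr,\quad\tilde U_x=Z_x+J^+_{r(x)}.$$

By (19), $P_x$ and $\tilde P_x$ are each within $n^{-2}$ of the same distribution.

We check that both structures belong to $\mathcal S_p$. The first satisfies (2) with $\kappa=1$. By (19), $\tilde U_x$ has mean $a+\Delta$ and variance $a^2+s^2(1-r^2)$. So (20) gives (2) with $\tilde\kappa=(1+\delta)^{-2}$.

For $u\ge C\delta$, Markov's inequality gives $\mathrm P(J^\pm_{r(x)}\le u)\ge1/2$. For $u<C\delta$, (18) with $j=0$ gives

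$$\mathrm P(J^\pm_{r(x)}=0)\ge e^{-C\delta N}=L^{-Cc_1}\ge u^\alpha$$

if $c_1$ is small. This proves A2 and A4(4).

Compound Poisson variables with Lévy measures $\nu$ and $\nu'$ can be coupled at mean distance at most $\int y\,|\nu-\nu'|(\mathrm dy)$, by sharing their common jumps. The atoms and probabilities of $Z_x$ are Lipschitz in $x$. With (18), this gives A4(1). Conditions A4(2) and A4(3) are immediate for large $B$.

Finally, $\|\tilde f-f\|_\infty\asymp\delta\asymp\ln L/L^{1-1/p}$ and $\|\tilde\theta-\theta\|_\infty\asymp\delta/\omega\asymp\ln L/L$.

*Step 5: the lower bound in (b) and (c).* We match moments with Chebyshev polynomials, a method used for support size estimation by Wu and Yang (2019).

Because $1/p+1/q=1$, there is a nonzero smooth function $\varphi$ with $|\varphi^{(j)}(v)|\le C^{j+1}j^{j/q}e^{-c|v|^p}$ for all $j\ge0$ (Gel'fand and Shilov, 1968, Chapter IV, Sections 2 and 8). Convolve the densities proportional to $|\varphi(v)|^2+|\varphi(-v)|^2$ and $e^{-|v|^p}$, and rescale to variance one. The resulting noise density $\psi$ satisfies A1 and A4(5). By Leibniz's rule, $\|\psi^{(j)}\|_1\le(Cj^{1/q})^j$ for $j\ge1$.

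Let $K=\lceil2L\rceil$, $T=c_2K^{1/p}$ with $c_2\le1$ small, and $\Delta=T(\alpha\ln L/(8K))^2$. Then $\Delta$ has the order (5). Let $y_j$ be the $2K+1$ extremal points of the Chebyshev polynomial $\mathsf T_{2K}$, transferred to $[0,T]$. Let $l_j$ be the Lagrange weights that extrapolate from these points to $-\Delta$. Their signs alternate, so

$$\sum_j|l_j|=\mathsf T_{2K}(1+2\Delta/T)\le e^{4K\sqrt{\Delta/T}}=L^{\alpha/2}.$$

Writing $\varepsilon_y$ for the unit mass at $y$, define

$$\mu=\frac{L^{-\alpha/2}}4\left\{\varepsilon_{-\Delta}-\sum_jl_j\left(\frac{T-y_j}{T+\Delta}\right)^K\varepsilon_{y_j}\right\}.$$

This measure annihilates all polynomials of degree at most $K$. Its positive and negative parts have a common mass $t\le1/4$. Also $\int y^4|\mu|(\mathrm dy)\le C$, because $((T-y_j)/(T+\Delta))^K\le e^{-y_j}$.

Let $Z^\pm$ have distributions $\mu^\pm+(1/2-t)\varepsilon_0+\varepsilon_1/2$. With $\tau=1$ and noise density $\psi$ in both cases, define

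$$S:\quad f=0,\quad U_x=(1+x_1)Z^-;$$

$$\tilde S:\quad\tilde f=(1+x_1)\Delta,\quad\tilde U_x=(1+x_1)(Z^++\Delta).$$

Both structures have the scaling property. Both $Z^+$ and $Z^-$ have bounded fourth moments and atoms of mass at least $1/4$ at $0$ and $1$. This gives A3 and A4(1)–(3), and also A2 and A4(4) for $S$. The variable $\tilde U_x$ has an atom of mass $L^{-\alpha/2}/4\ge(2\Delta)^\alpha$ at zero and mass at least $1/4$ on $[0,2\Delta]$. This gives A2 and A4(4) for $\tilde S$.

By Taylor's theorem in $L^1$, the distance between the conditional densities is

$$\left\|\int\psi(\cdot+(1+x_1)y)\,\mu(\mathrm dy)\right\|_1\le\frac{(2T)^K\|\psi^{(K)}\|_1}{K!}\le(Cc_2)^K\le n^{-2}$$

for small $c_2$. Since $\|\tilde f-f\|_\infty=2\Delta$ and both structures lie in $\mathcal S_p^0\subset\mathcal S_p$, the proof is complete. □

**Lemma 4.** *Let $0<\beta\le2$. There is an integer $\ell\ge2$, depending only on $\beta$, with the following property. For $N\ge1$ and $z\in\mathbb H$ put*

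$$h(z)=\int_0^z\left(\frac{N\zeta}{N+\zeta}\right)^\beta\mathrm d\zeta,\qquad\Phi(z)=h(z)-\ell\ln z.$$

*Then $\exp\{\Phi(1+z)-\Phi(1)\}$, $\operatorname{Re}z>-1$, is the moment generating function of a probability distribution.*

**Proof.** In the open first quadrant, $h'(z)=(1/z+1/N)^{-\beta}$ has argument in $(0,\beta\pi/2)\subset(0,\pi)$. Hence $\operatorname{Re}h(\lambda+it)$ decreases in $|t|$ for every $\lambda>0$. This is where $\beta\le2$, that is $p\ge3/2$, is needed. It follows that

$$\Gamma(v)=\frac1{2\pi}\int e^{\Phi(\lambda+it)-(\lambda+it)v}\,\mathrm dt$$

converges absolutely and is real. By Cauchy's theorem it does not depend on $\lambda>0$. Since $h(\lambda)\le N^\beta\lambda$, we have $|\Gamma(v)|\le\lambda^{1-\ell}e^{\lambda(N^\beta-v)}$ for every $\lambda>0$. So $\Gamma(v)=0$ for $v\ge N^\beta$, and $e^{\lambda v}\Gamma(v)$ is integrable for every $\lambda>0$. Fourier inversion gives $\int e^{zv}\Gamma(v)\,\mathrm dv=e^{\Phi(z)}$ on $\mathbb H$. It suffices to show $\Gamma\ge0$, for then $e^{v-\Phi(1)}\Gamma(v)$ is the required density.

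Let $v<N^\beta$. On $(0,\infty)$ the derivative $\Phi'$ increases from $-\infty$ to $N^\beta$, so we may choose $\lambda$ with $\Phi'(\lambda)=v$. Put

$$A=\lambda^2\Phi''(\lambda)\ge\ell,\qquad E(t)=\Phi(\lambda(1+it))-\Phi(\lambda)-i\lambda tv.$$

Then $\Gamma(v)$ is a positive multiple of $\int e^{E(t)}\,\mathrm dt$. For $|t|\le1$,

$$\frac{h''(\lambda(1+it))}{h''(\lambda)}=(1+it)^{\beta-1}\left(1+\frac{it\lambda}{N+\lambda}\right)^{-\beta-1}=1+O(|t|),$$

and the same estimate holds for $\ell/z^2$. Thus $E(t)=-\tfrac12At^2(1+O(|t|))$, uniformly in $\lambda$, $N$ and $\ell$.

Fix $t_0\le1$, depending only on $\beta$, such that $\operatorname{Re}E(t)\le-At^2/4$ for $|t|\le t_0$. For $|t|>t_0$, the monotonicity of $\operatorname{Re}h$ gives

$$|e^{E(t)}|\le|e^{E(t_0)}|\left(\frac{1+t_0^2}{1+t^2}\right)^{\ell/2}\le\frac{2e^{-At_0^2/4}}{1+t^2}.$$

Substitute $t=u/\sqrt A$ in the central part and apply dominated convergence. We find that $\sqrt A\int e^{E(t)}\,\mathrm dt\to\sqrt{2\pi}$ as $A\to\infty$, uniformly in the other parameters. Since $A\ge\ell$, a large enough $\ell$ makes the integral positive for all $N$ and all $v<N^\beta$. □
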